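# Nonparametric Multiple Regression without Moments: Symmetric Errors and Arbitrary Fixed Designs

Claude

*Autonomous unpublished manuscript*

Let $Y_i=g(x_i)+\varepsilon_i$, $i=1,\dots,n$, where the $x_i$ are arbitrary nonrandom points of a set of diameter at most one in $R^p$ and $g$ belongs to a given space $C^{m,\varphi}$. The errors are independent and symmetric, but need not be identically distributed or have any moments. We show that every linear smoother $\sum w_iY_i$ has a nonlinear companion that is built without knowledge of the errors. Its bias is controlled by the worst-case bias of the smoother. Its random error is of order $(\sum w_i^2\sigma_i^2)^{1/2}$ in probability, where the $\sigma_i$ are high quantiles of the $|\varepsilon_i|$ instead of standard deviations. Hence, at any fixed confidence level above $4/5$, Cauchy and normal errors give the same pointwise minimax rate for every design. Given bounds on the norm of $g$ and on the error tails, we determine the minimax error at high confidence levels, up to constants in the error and in the logarithm of the failure probability. Given only a bound on the norm, we construct confidence bands that are valid under symmetry alone, and we bound their width from both sides.

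*Key words and phrases:* nonparametric regression, fixed design, linear smoother, symmetric errors, robust estimation, minimax rate, confidence band, finiteness principle.

## 1. INTRODUCTION

Let $A$ be a compact subset of $R^p$, and suppose that we observe

$$Y_i=g(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

at known points $x_i\in A$. Georgiev [12] gave a unified treatment of the estimates of $g(x)$ of the form

$$g_n(x)=\sum_{i=1}^n w_iY_i. \tag{1.2}$$

His model allows independent, nonidentically distributed errors of two kinds: those with mean zero, and those symmetric about zero. All of his consistency and normality theorems concern the first kind. Some such restriction is unavoidable. For standard Cauchy errors, $\sum w_i\varepsilon_i$ is Cauchy with scale $\sum|w_i|$, so no smoother with $\sum w_i\to1$ is consistent. We ask how much of the accuracy of (1.2) a nonlinear estimate can recover when the errors are of the second kind.

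For normal errors, linear smoothers are nearly minimax on every design (Donoho [5]; see also Sacks and Ylvisaker [19]). Foucart and Paouris [11] prove a result of this type for log-concave errors. Errors without moments have been treated by kernel and local polynomial M-estimates (Härdle and Gasser [13], Tsybakov [20], Fan, Hu and Truong [8]). Closest to our question, Cai and Zhou [3] use local medians to reduce such a problem to a Gaussian one. These robust methods are analyzed on regular designs.

For random designs and heavy tails, see Ben-Hamou and Guyader [1] and Li and Neykov [16]. For symmetric errors without moments in parametric models, see d'Orsi, Novikov and Steurer [6] and Novikov, Steurer and Tiegel [18]. Confidence sets based on signs were constructed by Dümbgen and Johns [7] for monotone curves and by Csáji, Campi and Weyer [4] for linear models.

General weights raise a new difficulty. On an irregular design, good weights may have both signs, and they may cancel values $g(x_i)$ that cannot themselves be estimated accurately. There is then no evident center about which to truncate $Y_i$. An example in Section 2 shows that for additive regression functions no estimate overcomes this difficulty.

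We show that it can always be overcome for the usual smoothness classes, in any dimension and for any design. The proof starts from the finiteness principle for Whitney's extension problem, proposed by Brudnyi and Shvartsman [2] and established by Fefferman [9, 10]. This principle supplies formulas for $g(x)$ that use a bounded number of design points. Our main step reorganizes many overlapping formulas into trees of bounded depth. At each node, independent symmetric statistics are combined by a weighted version of the Hodges–Lehmann estimate [14], after a downweighting of the kind used by Krasker and Welsch [15]. We make no claim of small constants or fast computation.

Section 2 states and discusses the theorems. Section 3 contains the proofs.

## 2. RESULTS

Choose the unit of length so that $A$ has diameter at most one. Design points may be repeated. Fix an integer $m\ge0$ and a nondecreasing function $\varphi$ on $[0,1]$ such that $\varphi(0)=\varphi(0+)=0$, $\varphi(1)=1$, and $\varphi(t)/t$ is nonincreasing. The space $C^{m,\varphi}$ consists of the $C^m$ functions on $R^p$ with finite norm

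$$\|f\|=\max\Big\{\max_{|\nu|\le m}\sup_y|\partial^\nu f(y)|,\ \max_{|\nu|=m}\sup_{0<|y-z|\le1}\frac{|\partial^\nu f(y)-\partial^\nu f(z)|}{\varphi(|y-z|)}\Big\}.$$

Powers $\varphi(t)=t^a$, $0<a\le1$, give the Hölder spaces.

Let $\mathcal P$ be the space of polynomials of degree at most $m$, let $D=\dim\mathcal P$, and let $J_yf\in\mathcal P$ be the Taylor polynomial of $f$ at $y$. We estimate

$$\theta(g)=\lambda(J_xg),$$

where $x\in A$ and $\lambda$ is a nonzero linear functional on $\mathcal P$. This covers $g(x)$ and its derivatives up to order $m$. *Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $m$ and $p$.* A function $T$ is called *homogeneous* if $T(sz)=sT(z)$ for all real $s$. In particular, such a function is odd.

We begin with the companion of a linear smoother.

**THEOREM 1.** *Let the weights $w_1,\dots,w_n$, not all zero, and the number $B>0$ satisfy*

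$$\Big|\sum_i w_if(x_i)-\theta(f)\Big|\le B\|f\|\qquad\text{for all } f\in C^{m,\varphi}. \tag{2.1}$$

*There is a continuous homogeneous function $T$ on $R^n$, depending only on the design, the weights, $B$, $\theta$, $m$ and $\varphi$, with the following properties.*

(a) *For every $g\in C^{m,\varphi}$ and every error vector $\varepsilon$,*

$$|T(Y)-\theta(g)-T(\varepsilon)|\le CB\|g\|.$$

(b) *If the errors are independent and symmetric, then $T(\varepsilon)$ is symmetric. If moreover $\sigma_i>0$ and $P\{|\varepsilon_i|>\sigma_i\}\le\eta$ for all $i$, then*

$$P\Big\{|T(\varepsilon)|>K\Big(\sum_i w_i^2\sigma_i^2\Big)^{1/2}\Big\}\le C(\eta+K^{-c})\qquad\text{for all }K\ge1. \tag{2.2}$$

For the linear smoother itself, truncation and Chebyshev's inequality give the bound $n\eta+K^{-2}$. Inequality (2.2) removes the factor $n$. The estimate uses neither $\|g\|$, nor the $\sigma_i$, nor a confidence level.

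Let $B(w)\ge0$ be the least constant in (2.1). For $L>0$ and scales $\sigma_i>0$, put

$$R=\inf_w\Big\{LB(w)+\Big(\sum_i w_i^2\sigma_i^2\Big)^{1/2}\Big\}.$$

**COROLLARY.** *Let $L$ and the $\sigma_i$ be given. Suppose that the errors are independent and symmetric, and that*

$$\sup_iP\{|\varepsilon_i|/\sigma_i>t\}\le P\{\xi>t\},\qquad t>0,$$

*for some almost surely finite random variable $\xi$. There is an estimate $T$ such that, for each $\delta>0$,*

$$\sup_{\|g\|\le L}P\{|T-\theta(g)|>KR\}\le\delta,$$

*where $K$ depends only on $m$, $p$, $\delta$ and the law of $\xi$.*

*Conversely, suppose that the $\varepsilon_i/\sigma_i$ have a common density with finite Fisher information $I$. Then every estimate has error at least $c_IR$ with probability at least $1/5$ for some $\|g\|\le L$, where $c_I>0$ depends only on $I$.*

Thus $R$ is the minimax rate for normal, Student and Cauchy errors alike.

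**EXAMPLE.** Theorem 1 has no analogue for additive functions $g(y,z)=g_1(y)+g_2(z)$. Let $s_j=j/(2M)$ with $M\ge2$. Take the $n=2M-1$ design points $(s_j,s_j)$, $j\le M$, and $(s_{j+1},s_j)$, $j<M$. Give weight $1$ to points of the first kind and $-1$ to the others. This smoother is exactly unbiased at $x=(s_1,s_M)$.

An additive function can take arbitrary values on this design. So for small $t>0$ there are additive functions $g^{(i)}$ of norm at most one that equal $w_it$ at $x_i$ and vanish at the other design points. They satisfy $g^{(i)}(x)=t$. Let each error equal $\pm t$ with probability $1/(2n)$ each, and zero otherwise. Then $\eta=1/n$ is admissible, with $B$ and the $\sigma_i$ arbitrarily small.

Under $g^{(i)}$, the noiseless data vector occurs with probability at least $1/4$. Under $g=0$, one of these $n$ vectors occurs with probability at least $1/(2e)$. Hence every estimate has error at least $t/2$ with probability at least $1/6$ under one of these functions.

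We turn to high confidence levels, where the tails do matter. Let $Q_i:[1,\infty)\to(0,\infty]$ be nondecreasing, with $\sigma_i=Q_i(1)<\infty$. Consider all independent symmetric errors with

$$P\{|\varepsilon_i|>Q_i(d)\}\le2^{-d},\qquad d\ge1. \tag{2.3}$$

We allow $Q_i(d)=\infty$ for all $d>1$, in which case only the median of $|\varepsilon_i|$ is restricted. Extend $Q_i$ by $Q_i(d)=\sigma_i\sqrt d$ for $0\le d<1$, and define

$$\Omega(u)=\sup\Big\{\theta(f):\|f\|\le L,\ |f(x_i)|\le Q_i(d_i)\text{ for some }d_i\ge0\text{ with }\sum_i d_i\le u\Big\}.$$

Let $r(u)$ be the infimum of those $r$ for which some estimate satisfies $P\{|T-\theta(g)|>r\}\le2^{-u}$ for all $\|g\|\le L$ and all errors obeying (2.3). The estimate may now depend on $L$, $u$ and the $Q_i$.

**THEOREM 2.** *For every design, all such $Q_i$, and all $u\ge5$,*

$$\tfrac15\,\Omega(u/8)\le r(u)\le C\,\Omega(Cu).$$

Next we give confidence sets whose coverage needs no bound on the errors. For a vector $\sigma$ of positive scales, put

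$$\omega_\sigma(u)=\sup\Big\{\theta(f):\|f\|\le L,\ \sum_i\min\big(1,f(x_i)^2/\sigma_i^2\big)\le u\Big\}.$$

We write $\omega_\sigma(x;u)$ when $\theta(f)=f(x)$.

**THEOREM 3.** *Fix $L$, $u\ge1$, and a sequence of scale vectors $\sigma^{(1)},\sigma^{(2)},\dots$. There are an interval $I(Y)$ and a set of functions $\mathcal G(Y)$ such that, for all $\|g\|\le L$ and all independent symmetric errors,*

$$P\{\theta(g)\in I\}\ge1-2^{-u},\qquad P\{g\in\mathcal G\}\ge1-2^{-u}.$$

*If, for some $j$, we have $P\{|\varepsilon_i|\le\sigma_i^{(j)}\}\ge1/2$ for all $i$, then each of the following holds with probability at least $1-2^{-u}$:*

$$\operatorname{length}I\le C\,\omega_{\sigma^{(j)}}\big(C(u+\log j)\big),$$

$$\sup_{f,f'\in\mathcal G}|f(x)-f'(x)|\le C\,\omega_{\sigma^{(j)}}\big(x;C(u+\log(nj))\big)\quad\text{for all }x\in A.$$

For instance, list the constant vectors with entries $2^lL$, $l\in\mathbb Z$, in order of $|l|$. An unknown common scale $\sigma$ then costs a term of order $\log(2+|\log(\sigma/L)|)$ inside the modulus.

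The last theorem shows that $\omega_\sigma$ is the right measure of width even when the errors happen to be normal.

**THEOREM 4.** *Suppose that an interval $I(Y)$ covers $\theta(g)$ with probability at least $1-2^{-u}$ for all $\|g\|\le L$ and all independent symmetric errors. If $\|g\|\le L/2$ and the errors are independent $N(0,\sigma_i^2)$, then*

$$P\{\operatorname{length}I\ge\omega_\sigma(u/2)/3\}\ge1-2^{1-u/4}.$$

*Remark.* When $u\ge\log(nj)$, Theorems 3 and 4 bound the width of the band by the same modulus at every point of $A$. Here and in Theorem 2, the two bounds differ by constants both outside and inside the modulus. The inner constant can matter when a few observations carry most of the information.

## 3. PROOFS

We use the following theorem of Fefferman [10]; see also [9].

**FINITENESS THEOREM.** *There are $k_0$ and $C_0$, depending only on $m$ and $p$, with the following property. Let $E\subset R^p$ be finite, and let $h$ and $t\ge0$ be real functions on $E$. Suppose that on each subset of at most $k_0$ points the inequality $|f-h|\le t$ is satisfied by some $f$ with $\|f\|\le1$. Then some $F$ with $\|F\|\le C_0$ satisfies $|F-h|\le C_0t$ on $E$.*

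For $m=0$ this is elementary: truncate $\min_{z\in E}\{h(z)+t(z)+2\varphi(\min(1,|y-z|))\}$ to $[-1,1]$.

We also need two standard facts. If $|y-z|\le\delta\le1$, Taylor's theorem gives

$$|\partial^\nu(f-J_zf)(y)|\le C\|f\|\varphi(\delta)\delta^{m-|\nu|},\qquad|\nu|\le m. \tag{3.1}$$

Conversely, suppose that $0<\delta\le1$ and that $P\in\mathcal P$ satisfies $|\partial^\nu P(y)|\le\varphi(\delta)\delta^{m-|\nu|}$ for $|\nu|\le m$. Multiply $P$ by a smooth cutoff that equals one near $y$ and vanishes outside the ball of radius $\delta/2$ about $y$. The derivatives of the product are bounded by $C\varphi(\delta)\delta^{m-|\nu|}$ for $|\nu|\le m+1$. Since $\varphi(\delta)\min(1,s/\delta)\le\varphi(s)$ for $0<s\le1$, its norm is at most $C$. We call this product a *bump*.

Put $k=(D+1)k_0$.

**LEMMA 1.** *Let $t_i\in(0,\infty]$ and $b>0$. Suppose that $\theta(f)\le b$ whenever $\|f\|\le1$ and $|f(x_i)|\le t_i$ for all $i$. Then there are a set $S$ of at most $k$ indices, all with $t_i<\infty$, and coefficients $v_i$ such that*

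$$\Big|\theta(f)-\sum_{i\in S}v_if(x_i)\Big|\le Cb\|f\|\quad\text{for all }f,\qquad |v_i|t_i\le Cb\quad(i\in S).$$

*Proof.* Ignore the indices with $t_i=\infty$. Consider the convex sets

$$\Gamma_S=\{J_xf:\|f\|\le1,\ |f(x_i)|\le t_i\text{ for }i\in S,\ \theta(f)\ge2C_0b\}.$$

Suppose that $\Gamma_S$ is nonempty whenever $|S|\le k$. Since $\Gamma_{S\cup S'}\subset\Gamma_S\cap\Gamma_{S'}$, Helly's theorem gives a polynomial $P$ belonging to all $\Gamma_S$ with $|S|\le k_0$.

Fix nonzero points $z_1,\dots,z_D$ of the unit ball whose values determine a member of $\mathcal P$. For small $\delta>0$, none of the points $x+\delta z_l$ is a design point. At $x_i$, prescribe the value zero with tolerance $t_i$, using the smallest tolerance at a repeated point. At $x+\delta z_l$, prescribe the value $P(x+\delta z_l)$ with tolerance $C\varphi(\delta)\delta^m$. By (3.1), the finiteness theorem applies.

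It yields $F_\delta$ with $\|F_\delta\|\le C_0$, $|F_\delta(x_i)|\le C_0t_i$, and

$$|(J_xF_\delta-P)(x+\delta z_l)|\le C\varphi(\delta)\delta^m.$$

Thus $J_xF_\delta\to P$ as $\delta\to0$, and $\theta(F_\delta/C_0)>b$ for small $\delta$. This contradicts the hypothesis.

So $\Gamma_S$ is empty for some $|S|\le k$. Hence $\theta$ has norm at most $2C_0b$ with respect to $\max\{\|f\|,\max_{i\in S}|f(x_i)|/t_i\}$. By the Hahn–Banach theorem, extend it from the graph of $f\mapsto(f(x_i))_{i\in S}$ to $C^{m,\varphi}\times R^S$. The second component of the extension gives the $v_i$. ∎

We now define the basic averaging operation. Let $q_a>0$ be finitely many weights with sum one, and put $r_a=\sqrt{q_a}$. The *pair median* $H(z)$ is the weighted median of the numbers

$$\frac{r_az_a+r_{a'}z_{a'}}{r_a+r_{a'}}\qquad\text{with weights}\qquad c_{aa'}=\frac{q_aq_{a'}}{r_a+r_{a'}}.$$

All ordered pairs are used, including $a=a'$. If there is an interval of medians, we take its midpoint. The function $H$ is homogeneous and nondecreasing, and it commutes with the addition of a constant. It is therefore 1-Lipschitz for the maximum norm.

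**LEMMA 2.** *Let the $z_a$ be independent and symmetric, and put $\beta_a=P\{r_a|z_a|>1\}$. Then*

$$P\{|H(z)|>s\}\le C\Big(\sum_aq_a\beta_a+s^{-1/2}\Big),\qquad s>0. \tag{3.2}$$

*If $\beta_a\le1-\alpha$ for all $a$, where $\alpha>0$, then $P\{|H(z)|\le s'\}\ge\alpha'$ for some $s',\alpha'>0$ depending only on $\alpha$.*

*Proof.* Put $\xi_a=r_az_a$ and condition on all the $|\xi_a|$. The signs may be taken to be independent and uniform. Divide the indices into three classes:

- class 0, where $|\xi_a|>1$;
- class 1, where $|\xi_a|\le1$ and $sr_a\le1$;
- class 2, where $|\xi_a|\le1$ and $sr_a>1$.

Let $\mu_0,\mu_1,\mu_2$ be their $q$-masses, and put $\mu=\mu_1+\mu_2$. We have $H(z)\ge-s$ whenever

$$W=\sum_{a,a'}c_{aa'}\operatorname{sign}\big(\xi_a+\xi_{a'}+s(r_a+r_{a'})\big)>0.$$

Each term has nonnegative conditional mean. The terms with both indices in class 2 are constant and contribute at least $\mu_2^2/2$.

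For $a$ in class 1, let $\psi_a$ be the uniform density on the open interval with center $|\xi_a|$ and radius $sr_a$. These intervals lie in $(-1,2)$, and $\int\psi_a\psi_{a'}\le1/(s(r_a+r_{a'}))$. Summing over pairs whose intervals meet, we obtain

$$\sum c_{aa'}\ge s\int\Big(\sum q_a\psi_a\Big)^2\ge s\mu_1^2/3.$$

For such a pair with $a\ne a'$, the sign in $W$ is positive whenever $\xi_a$ and $\xi_{a'}$ have opposite signs, so its mean is at least $1/2$. The diagonal terms in class 1 have total weight at most $1/(2s)$. Hence, if $s\ge6/\mu^2$,

$$EW\ge\frac{\mu_2^2}2+\frac{s\mu_1^2}6-\frac1{4s}\ge\frac{\mu^2(1+s\mu_1^2)}{12}.$$

Since $c_{aa'}\le r_aq_{a'}$, changing the sign of $\xi_a$ changes $W$ by at most $4r_a$. For $a$ in class 2 the change is at most $4r_a(\mu_0+\mu_1)$. The Efron–Stein inequality gives $\operatorname{Var}W\le8(\mu_0+\mu_1)$. By Chebyshev's inequality and symmetry,

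$$P\{|H(z)|>s\mid(|\xi_a|)_a\}\le\frac{C(\mu_0+\mu_1)}{\mu^4(1+s\mu_1^2)}\qquad\text{if }s\ge6/\mu^2. \tag{3.3}$$

Note that $\mu_1/(1+s\mu_1^2)\le s^{-1/2}$.

For (3.2) we may assume $s\ge24$. Use (3.3) when $\mu_0\le1/2$ and the trivial bound $2\mu_0$ otherwise, and take expectations.

For the second assertion, let $q_*$ be the mass of the indices with $sr_a\le1$. There are at most $s^2$ other indices. Consider the event that all those others are in class 2 and that $\mu_1\ge\alpha q_*/2$. Since $\mu_1\le q_*$ and $E\mu_1\ge\alpha q_*$, independence shows that this event has probability at least $\alpha^{s^2+1}/2$. On it, $\mu\ge\alpha/2$ and $\mu_0+\mu_1\le2\mu_1/\alpha$. The bound in (3.3) is then at most $C\alpha^{-5}s^{-1/2}$, which is below $1/2$ for large $s=s(\alpha)$. ∎

The next lemma combines statistics that estimate different functionals of one polynomial.

**LEMMA 3.** *Let $\ell_a$ be finitely many linear functionals on $\mathcal P$, let $q_a>0$ satisfy $\sum q_a\le2$, and let $K\ge1$. There are a set $G$ of indices with $\sum_{a\notin G}q_a\le D/K^2$ and homogeneous functions $F_a$, $a\in G$, such that*

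$$\big|F_a\big(z+(\ell_{a'}(P))_{a'}+h\big)-F_a(z)-\ell_a(P)\big|\le4K^2\max_{a'}|h_{a'}| \tag{3.4}$$

*for all $z$, $h$ and $P$. Moreover, with $\beta_a=P\{\sqrt{q_a}|z_a|>1\}$, both conclusions of Lemma 2 hold for $\max_{a\in G}|F_a(z)|$ in place of $|H(z)|$, with constants that also depend on $D$ and $K$.*

*Proof.* Fix a Euclidean norm $|\cdot|_0$ on $\mathcal P$ and a number $\tau>0$. For multipliers $\chi_a\in[0,1]$, put

$$|P|^2=\sum_aq_a\chi_a^2\ell_a(P)^2+\tau|P|_0^2.$$

Maximize $\sum\chi_a$ over the nonempty compact set of multipliers satisfying $\chi_a|\ell_a(P)|\le K|P|$ for all $a$ and $P$. Increasing a multiplier increases the norm. Therefore $\chi_a\ell_a$ has dual norm exactly $K$ whenever $\chi_a<1$. The $q$-weighted sum of the squared dual norms is a trace and is at most $D$. So $G=\{a:\chi_a=1\}$ omits mass at most $D/K^2$.

Let $\tau\to0$ along a sequence on which $G$ is fixed and the multipliers converge. Let $V$ be the quotient of $\mathcal P$ by the null space of the limiting seminorm. In this Euclidean space,

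$$\chi_a\ell_a(P)=\langle u_a,P\rangle,\qquad|u_a|\le K,\qquad\sum_aq_au_a\otimes u_a=\mathrm{Id}.$$

Partition the ball of radius $K$ into at most $J=J(D,K)$ sets of diameter at most $1/(24K)$, and group the indices according to the position of $u_a$. Discard the groups of mass below $1/(4JK^2)$. For each remaining group, let $\bar q_j$ be its mass, $\bar u_j$ one of its vectors, and $H_j$ its pair median with weights $q_a/\bar q_j$. Then

$$\Big\|\mathrm{Id}-\sum_j\bar q_j\bar u_j\otimes\bar u_j\Big\|\le\frac14+\frac16.$$

Define

$$\Psi_z(P)=P+\sum_j\bar q_jH_j\big((\chi_az_a-\langle u_a,P\rangle)_a\big)\bar u_j.$$

The $j$th median equals $-\langle\bar u_j,P\rangle$ plus a function of $P$ with Lipschitz constant at most $1/(24K)$. Thus $\Psi_z$ has Lipschitz constant at most $\frac14+\frac16+\frac1{12}=\frac12$. Let $\hat P(z)$ be its fixed point.

By uniqueness, $\hat P$ is homogeneous and $\hat P(z+(\ell_a(P))_a)=\hat P(z)+P$ in $V$. It is $4K$-Lipschitz in $z$ for the maximum norm, and

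$$|\hat P(z)|\le2|\Psi_z(0)|\le4K\max_j|H_j((\chi_az_a)_a)|.$$

Put $F_a=\langle u_a,\hat P\rangle$ for $a\in G$. This gives (3.4). For the last assertion, apply Lemma 2 to $\sqrt{\bar q_j}\,\chi_az_a$ in each group. There are at most $J$ groups, they are disjoint, and their masses are bounded below. ∎

We come to the main construction. Given numbers $d_i>0$ and tolerances $t_i(d_i)$, we attach *data sites* to each index $i$ with $t_i(d_i)<\infty$. If $d_i<1$, the index is *light* and has one site of weight $d_i$. Otherwise it is *heavy* and has $\lceil d_i\rceil$ sites of weight one.

A site $y$ of index $i$ is located at $x_i$ and has tolerance $t_y=t_i(d_i)$. We denote its weight by $d_y$. For an array $h$ indexed by the data sites, put $|h|_t=\max_y|h_y|/t_y$. A function $f$ defines the array of its values at the sites.

**LEMMA 4.** *Let $N\ge1$ be an integer, let $b>0$, and let $t_i:(0,\infty)\to(0,\infty]$ be nondecreasing. Suppose that $\theta(f)\le b$ whenever $\|f\|\le1$ and $|f(x_i)|\le t_i(d_i)$ for some positive $d_i$ with $\sum d_i\le32k^2N$.*

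*Then there are $d_i>0$ with $\sum d_i\le4kN$, and homogeneous functions $T_1,\dots,T_M$ depending on pairwise disjoint sets of data sites, with $M\ge\gamma N$ and*

$$|T_r(z+f+h)-T_r(z)-\theta(f)|\le Cb(\|f\|+|h|_t) \tag{3.5}$$

*for all $z$, $f$ and $h$.*

*Let $e$ be an array with independent symmetric entries, and put $\zeta_y=\sqrt{d_y}|e_y|/t_y$. For $\rho>0$ and $s\ge1$,*

$$\sum_rP\{|T_r(e)|>Cbs^k\rho\}\le C\Big(\sum_yd_yP\{\zeta_y>\rho\}+Ns^{-1/2}\Big). \tag{3.6}$$

*If $P\{\zeta_y\le1\}\ge1/2$ for all $y$, then*

$$P\{|T_r(e)|\le Cb\}\ge\alpha\qquad\text{for all }r. \tag{3.7}$$

*The constants $\alpha,\gamma>0$ depend only on $m$ and $p$.*

*Proof. Step 1: a supply of short formulas.* Start with $d_i=N/n$. Apply Lemma 1 with tolerances $t_i(8kd_i)$. Give the resulting formula the mass $\pi=\min(1,\min_{i\in S}d_i)$, and add $\pi$ to each $d_i$ with $i\in S$. Repeat until the total mass is at least $2N$.

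The process stops because $\pi\ge\min(1,N/n)$. The total mass stays below $3N$, so $\sum d_i\le4kN$ throughout, and each use of Lemma 1 is justified.

From now on $d_i$ denotes the final value. Discard a formula if, for one of its indices $i$, the value current at its selection was below $d_i/(8k)$. One step at most doubles that value. So the formulas discarded on account of $i$ have mass at most $d_i/(4k)$, and mass at least $N$ remains. Each remaining formula satisfies $t_i(d_i)<\infty$ and $|v_i|t_i(d_i)\le Cb$ at its indices. The formulas containing $i$ have mass at most $d_i$.

*Step 2: the induction hypothesis.* Add $N$ sites of weight one located at $x$, called *roots*. They carry no data. All sites together have weight at most $9kN$.

At stage $j$ there is a set of active sites, which includes the roots. Each active site owns a set of data sites, and these sets are pairwise disjoint. There is also a finite family of *schemes*. A scheme $S$ contains one root and at most $k-j$ other active sites. For each $y\in S$ it specifies a linear functional $\ell_{S,y}$ on $\mathcal P$ and a homogeneous function $R_{S,y}$ of the coordinates owned by $y$. We require

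$$\Big|\sum_{y\in S}\ell_{S,y}(J_yf)-\theta(f)\Big|\le Cb\|f\|, \tag{3.8}$$

$$|R_{S,y}(z+f+h)-R_{S,y}(z)-\ell_{S,y}(J_yf)|\le Cb(\|f\|+|h|_t). \tag{3.9}$$

A *cover* is a set of sites meeting every scheme. We also require every cover to have weight at least $\gamma_jN$, where $\gamma_j>0$ depends only on $m$ and $p$. The constants may change at each of the at most $k$ stages.

At stage zero, each data site owns itself and the roots own nothing. Form schemes from the formulas remaining after Step 1 by choosing, in all possible ways, a root and one site for each index. At a site of index $i$, set $\ell_{S,y}(P)=v_iP(x_i)$ and $R_{S,y}(z)=v_iz_y$. At the root, set both equal to zero. Then (3.8) and (3.9) hold.

A cover either contains all the roots or, for each formula, contains all the sites of one of its indices. In either case its weight is at least $N$. So we may take $\gamma_0=1$.

Call a scheme *finished* if it consists of its root alone. If the finished schemes use at least $\gamma_jN/2$ distinct roots, we stop and take one function $R_{S,y}$ for each of these roots. These are the $T_r$, and (3.5) follows from (3.8) and (3.9). This happens by stage $k$ at the latest. Otherwise we discard the finished schemes. Every cover of the others has weight at least $\gamma_jN/2$.

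*Step 3: selection.* For each scheme, let $a(S)$ be a nonroot site of least weight, and put $\pi_S=d_{a(S)}$. Then $\pi_S\le d_y$ for all $y\in S$. The *load* of a site is the sum of $\pi_S$ over the selected schemes containing it. Go through the schemes in any order, selecting $S$ if every $y\in S$ has current load below $d_y$.

The final loads are below $2d_y$. The sites with load at least $d_y$ form a cover, so the selected schemes satisfy

$$(k+1)\sum\pi_S\ge\gamma_jN/2.$$

Their sites $a(S)$ are distinct, since the selection of $S$ excludes every later scheme containing $a(S)$.

Mark each active nonroot site independently with probability $1/2$. Keep a selected scheme if $a(S)$ is its only marked site. This has probability at least $2^{-k}$. We can therefore fix a marking for which the kept schemes have mass at least $4\gamma_{j+1}N$, where $\gamma_{j+1}=2^{-k}\gamma_j/(8k+8)$.

*Step 4: elimination.* For a kept scheme, let $y(S)$ be a site of $S\setminus\{a(S)\}$ nearest to $a(S)$. It is unmarked. Writing $a=a(S)$ and $y=y(S)$, we claim that

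$$|\ell_{S,a}(J_af-J_yf)|\le Cb\|f\|. \tag{3.10}$$

This is trivial if the distance $\delta$ between the two sites is zero. Otherwise, by (3.1), there is a bump of norm at most $C\|f\|$ that equals $J_af-J_yf$ near $a$ and is supported within distance $\delta/2$ of $a$. It vanishes near all the other sites of $S$, including the root at $x$. Applying (3.8) to this bump gives (3.10).

Fix an unmarked site $y$. Apply Lemma 3 to the kept schemes with $y(S)=y$, using the functionals $\ell_{S,a(S)}$ and the weights $q_S=\pi_S/d_y$. These weights sum to at most two. Choose $K^2=9kD/\gamma_{j+1}$, and discard the schemes outside the set $G$ of that lemma. Over all $y$, the discarded mass is at most $9kND/K^2=\gamma_{j+1}N$.

From each surviving scheme $S$, remove $a(S)$, and make the following replacements at $y=y(S)$:

$$\ell'_{S,y}=\ell_{S,y}+\ell_{S,a(S)},\qquad R'_{S,y}=R_{S,y}+F_S\big((R_{S',a(S')})_{S'}\big). \tag{3.11}$$

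Here $S'$ ranges over all the kept schemes with $y(S')=y$. The marked sites become inactive, and $y$ acquires the coordinates owned by these sites $a(S')$. Since the $a(S')$ are distinct, the owned sets remain disjoint.

Inequality (3.10) preserves (3.8). Together with (3.9) and (3.4), it also gives (3.9) for the new functions. The surviving mass exceeds $2\gamma_{j+1}N$ and the loads are below $2d_y$. Hence every cover has weight at least $\gamma_{j+1}N$. This completes the induction.

*Step 5: the random error.* At each stage, put $X_y=\sqrt{d_y}\max_{S\ni y}|R_{S,y}(e)|$, with an empty maximum equal to zero. Initially $X_y\le Cb\zeta_y$ at the data sites and $X_y=0$ at the roots.

The arguments of $F_S$ in (3.11) are odd functions of disjoint sets of coordinates of $e$. They are therefore independent and symmetric, and they are independent of $X_y$. Also,

$$\sqrt{q_{S'}}\,\sqrt{d_y}\,|R_{S',a(S')}(e)|\le X_{a(S')}.$$

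By homogeneity and Lemma 3, the new quantities $X'_y$ satisfy

$$P\{X'_y>2s\rho\}\le P\{X_y>\rho\}+C\sum_{S'}\frac{d_{a(S')}}{d_y}P\{X_{a(S')}>\rho\}+Cs^{-1/2}.$$

Multiply by $d_y$ and sum over the new active sites. Each $a(S')$ occurs once, so

$$\sum_yd_yP\{X'_y>2s\rho\}\le C\Big(\sum_yd_yP\{X_y>\rho\}+Ns^{-1/2}\Big),$$

where the right side runs over the old active sites. At most $k$ iterations give (3.6).

Finally, suppose that $P\{X_y\le\rho\}\ge\alpha_j>0$ for all active $y$. The second probabilistic conclusion of Lemma 3 and independence give $P\{X'_y\le C_j\rho\}\ge\alpha_{j+1}>0$, with constants depending only on $m$, $p$ and $\alpha_j$. Starting from $\alpha_0=1/2$, we obtain (3.7). ∎

Below, a vector in $R^n$ is turned into an array by copying its $i$th entry to every site of index $i$. We write the error array as $e+h$, where $e$ is its light part and $h$ its heavy part. The entries of $e$ are independent and symmetric.

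*Proof of Theorem 1.* Apply Lemma 4 with

$$N=1,\qquad t_i(d)=Bd/|w_i|,\qquad b=(1+32k^2)B,$$

where $t_i=\infty$ if $w_i=0$. Its hypothesis follows from (2.1). Put $T=T_1$. Continuity and part (a) follow from (3.5), and $T(\varepsilon)$ is symmetric because $T$ is odd.

Let $V=\sum w_i^2\sigma_i^2$. There are at most $4k$ heavy indices. By (3.5), outside an event of probability at most $4k\eta$,

$$|T(\varepsilon)-T_1(e)|\le C\max_{i\text{ heavy}}|w_i\varepsilon_i|\le C\sqrt V.$$

At a light site, $\zeta_y=|w_i\varepsilon_i|/(B\sqrt{d_i})$. Take $\rho=s\sqrt V/B$. The indices with $w_i^2\sigma_i^2>s^2Vd_i$ have total weight at most $s^{-2}$. Hence

$$\sum_yd_yP\{\zeta_y>\rho\}\le4k\eta+s^{-2}.$$

Now (3.6) gives $P\{|T(\varepsilon)|>Cs^{k+1}\sqrt V\}\le C(\eta+s^{-1/2})$ for all $s\ge1$. This is (2.2) with $c=1/(2k+2)$. ∎

For the lower bounds we use Le Cam's two-point inequality. If two models have $\theta(g)=\pm\Delta$ and Hellinger affinity $\rho$, then every estimate has error at least $\Delta$ with probability at least $\rho^2/4$ in one of them. Also, the translates by $\pm t$ of a density with Fisher information $I$ have affinity at least $1-It^2/2$.

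*Proof of the Corollary.* Choose $w$ attaining the infimum $R$ within a factor of two, and apply Theorem 1 with $B=B(w)+R/L$. In (2.2), use the scales $t\sigma_i$, with $t$ so large that $CP\{\xi>t\}\le\delta/2$. This gives the upper bound.

The Hahn–Banach theorem, applied as in Lemma 1, gives

$$R=\sup\Big\{\theta(f):\|f\|\le L,\ \sum_if(x_i)^2/\sigma_i^2\le1\Big\}.$$

Take such an $f$ with $\theta(f)\ge R/2$. For small $a=a(I)\in(0,1]$, the models $g=\pm af$ have affinity at least $1-Ia^2/2\ge0.9$. The two-point inequality completes the proof. ∎

*Proof of Theorem 2.* By rescaling we may take $L=1$. Note that $0<\Omega(u)<\infty$ for $u>0$. With $\alpha$ and $\gamma$ from Lemma 4, put $\kappa=16(4k+1)/(\alpha\gamma)$. Apply that lemma with

$$t_i(d)=Q_i(\kappa d),\qquad b=\Omega(32k^2\kappa N).$$

At light sites $\zeta_y\le|\varepsilon_i|/\sigma_i$, so (3.7) holds.

The $T_r(e)$ are independent and symmetric. Each of the inequalities $T_r(e)\le Cb$ and $T_r(e)\ge-Cb$ has probability at least $(1+\alpha)/2$. By Hoeffding's inequality, each holds for at least $(1/2+\alpha/4)M$ values of $r$, except with total probability at most $2\exp(-\alpha^2M/8)$.

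Say that a heavy index *fails* if $|\varepsilon_i|>Q_i(\kappa d_i)$, and let $U$ be the sum of $d_i$ over the failed indices. There are at most $4kN$ heavy indices, so (2.3) gives $E2^{\kappa U}\le2^{4kN}$. Therefore

$$P\{U\ge\alpha\gamma N/16\}\le2^{-N}.$$

The failed indices have at most $2U$ sites, and each site is used by at most one $T_r$. Outside the last event, (3.5) thus gives $|T_r(Y)-\theta(g)-T_r(e)|\le Cb$ for all but at most $\alpha M/8$ values of $r$.

It follows that the median of the $T_r(Y)$ is within $Cb$ of $\theta(g)$, except with probability at most $2^{-N}+2\exp(-\alpha^2\gamma N/8)$. Taking $N=\lceil Cu\rceil$ proves the upper bound.

For the lower bound, take $f$ and $d_i$ admissible for $\Omega(u/8)$, with $\theta(f)>\frac45\Omega(u/8)$. We compare $g=\pm f/4$ under the following errors.

- If $d_i<1$, let $\varepsilon_i$ have density $\sigma_i^{-1}\cos^2(\pi z/(2\sigma_i))$ on $[-\sigma_i,\sigma_i]$. Its Fisher information is $\pi^2/\sigma_i^2$, so the affinity is at least $1-\pi^2d_i/32\ge2^{-d_i}$.
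- If $d_i\ge1$, let $\varepsilon_i=\pm f(x_i)/4$ with probability $2^{-d_i-1}$ each, and let it be zero otherwise. Both models give $Y_i=0$ with probability at least $2^{-d_i-1}$, so the affinity is at least $4^{-d_i}$.

These laws are symmetric and satisfy (2.3). The total affinity is at least $2^{-u/4}$. So every estimate has error greater than $\Omega(u/8)/5$ with probability at least $2^{-u/2-2}>2^{-u}$ in one of the two models. ∎

*Proof of Theorem 3.* Again take $L=1$. First fix one scale vector $\sigma$ and a level $v\ge1$. Apply Lemma 4 with $t_i(d)=\sigma_i\sqrt d$ for $d<1$, $t_i(d)=\infty$ for $d\ge1$, and $b=\omega_\sigma(32k^2N)$. There are no heavy sites.

Let $\Delta=Cb$, with $C$ large enough for both (3.5) and (3.7). Let $I$ be the interval of all $t$ such that each of the inequalities $T_r(Y)>t+\Delta$ and $T_r(Y)<t-\Delta$ holds for at most $(1/2+\alpha/8)M$ values of $r$.

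For any independent symmetric errors, the $T_r(\varepsilon)$ are independent and symmetric. At $t=\theta(g)$, the two inequalities imply $T_r(\varepsilon)>0$ and $T_r(\varepsilon)<0$, respectively. So $\theta(g)\notin I$ has probability at most $2\exp(-\alpha^2M/32)$.

If $P\{|\varepsilon_i|\le\sigma_i\}\ge1/2$ for all $i$, then (3.7) and Hoeffding's inequality give $I\subset[\theta(g)-3\Delta,\theta(g)+3\Delta]$, with the same bound on the exceptional probability. For $N=\lceil Cv\rceil$, both probabilities are at most $2^{-v}$.

Construct this interval for each $\sigma^{(j)}$ with $v=u+\log_2(j(j+1))$, and take the intersection. This proves the assertions about $I(Y)$.

For the band, put $v_j=u+\log_2(nDj(j+1))$, and let $U_j\le Cv_j$ be the corresponding value of $32k^2N$. For a functional $\lambda$ on $\mathcal P$, let $|\lambda|_{ij}$ be the modulus $\omega_{\sigma^{(j)}}(U_j)$ of $f\mapsto\lambda(J_{x_i}f)$. This is a norm in $\lambda$. Choose an Auerbach basis $\lambda_{ij1},\dots,\lambda_{ijD}$ for it. Thus the basis vectors have norm one, and every $\lambda$ has coordinates bounded by $|\lambda|_{ij}$.

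Construct an interval $I_{ijl}$ for $\lambda_{ijl}(J_{x_i}g)$ with scale vector $\sigma^{(j)}$ and level $v_j$. Set

$$\mathcal G=\{f:\|f\|\le1,\ \lambda_{ijl}(J_{x_i}f)\in I_{ijl}\text{ for all }i,j,l\}.$$

Coverage follows from the union bound. If the errors satisfy the condition for $\sigma^{(j)}$, then with probability at least $1-2^{-u}$ all the intervals with this $j$ have length at most $C$. On that event,

$$|\lambda(J_{x_i}(f-f'))|\le C|\lambda|_{ij}\qquad\text{for all }i,\ \lambda\text{ and }f,f'\in\mathcal G.$$

Given $x\in A$, let $x_i$ be a nearest design point, at distance $\delta$, and take $\lambda(P)=P(x)$. Two uses of (3.1) give

$$|f(x)-f'(x)|\le C\,\omega_{\sigma^{(j)}}(x;U_j)+C\varphi(\delta)\delta^m.$$

If $\delta>0$, a bump at $x$ that vanishes at all the design points shows that $\omega_{\sigma^{(j)}}(x;U_j)\ge c\varphi(\delta)\delta^m$. The second term is therefore absorbed by the first. ∎

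*Proof of Theorem 4.* We use a change of measure, as in Low [17]. Take $f$ admissible for $\omega_\sigma(u/2)$ with $\theta(f)\ge\frac23\omega_\sigma(u/2)$. Put $S=\{i:|f(x_i)|>\sigma_i\}$ and $g'=g+f/2$.

Let $P'$ be the law of the data with regression function $g'$ and the following errors. Off $S$ they are $N(0,\sigma_i^2)$. On $S$ they are $N(0,\sigma_i^2)$ plus an independent random sign times $f(x_i)/2$. These errors are symmetric, so the event $E=\{\theta(g')\notin I\}$ has $P'(E)\le2^{-u}$.

Let $P''$ be the law obtained by conditioning all the added signs to be negative. Then $P''(E)\le2^{|S|-u}$. The law $P''$ is normal, and its mean differs from that of $P$ only by $f(x_i)/2$ off $S$. By the Cauchy–Schwarz inequality,

$$P(E)^2\le P''(E)\exp\Big(\sum_{i\notin S}\frac{f(x_i)^2}{4\sigma_i^2}\Big)\le2^{-u/2}.$$

Hence $I$ contains both $\theta(g)$ and $\theta(g')$ with $P$-probability at least $1-2^{-u}-2^{-u/4}$. These two points are at least $\omega_\sigma(u/2)/3$ apart. ∎
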